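# Nearly Uniformly Most Powerful Empirical Likelihood Tests in Randomized Controlled Trials with Bounded Outcomes and High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many patients a randomized trial loses because the analyst does not know the covariate-outcome relationship. We test a given value of the average treatment effect against larger values, with independent patients, a known assignment probability and an outcome in $[0,1]$. From a library of $M$ outcome models we build a randomized test of empirical likelihood type whose level is at most $\alpha$ at every sample size, even if all the models are wrong.

For its power, we assume that both endpoints of the outcome range have conditional probabilities bounded away from zero, under the truth and under the models. If one model has error $\varepsilon$, then our test with $n$ patients is at least as powerful as any level-$\alpha$ test with $n-C(\log M+n\varepsilon^2+\sqrt n\log^2n)$ patients, including a test designed for the true distribution. The same constant serves for all levels $\alpha\le1/3$, all competing powers of at least $2/3$, all effect sizes and all covariate distributions. We also prove that a guarantee of this kind must cost order $\log M+\sqrt n$ patients in the worst case. Regression adjustment with the true regression functions can cost order $n$.

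## 1 Introduction

Baseline covariates are used in randomized controlled trials (RCTs) to reach a conclusion with fewer patients. The usual measure of success is the asymptotic variance of an estimator of the average treatment effect (ATE). Tsiatis et al. (2008) described the estimators that attain the semiparametric efficiency bound. Wager et al. (2016) attained it in high dimensions with machine learning and data-splitting.

Empirical likelihood (EL; Owen, 2001) offers another route. Liang and Yan (2020) placed several cross-fitted outcome models in the EL constraints. They proved efficiency for one consistent model, and conjectured that a collection of models performs like an oracle who knows the right one. They regarded this multiple robustness as a reason to prefer EL. Asymptotic variance, however, cannot separate EL from linear adjustment on the same variables, because the two are first-order equivalent (see Lou et al., 2026).

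Asymptotic variance also describes power only at a fixed level and for effects of order $n^{-1/2}$. Other regimes lead to other criteria, which can rank tests differently: those of Bahadur (1960), Hodges and Lehmann (1956), Hoeffding (1965) and Kallenberg (1983). Kitamura (2001) showed that EL is optimal in Hoeffding's sense for finitely many moment restrictions, subject to qualifications given by Kitamura, Santos and Shaikh (2012). Randomization supplies infinitely many restrictions, and the useful ones have to be learned.

We therefore study a stronger form of the oracle question. The oracle knows the whole data distribution and uses the most powerful valid test against it. How many more patients does one test need in order to match every such oracle? This number is a uniform version of the deficiency of Hodges and Lehmann (1970). For outcomes in $[0,1]$, under the endpoint condition (**A1**) below and for error probabilities up to $1/3$, we obtain the following answers.

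1. With $M$ candidate models, one of which is correct, $O(\log M+\sqrt n\log^2n)$ additional patients suffice. The level is guaranteed in finite samples, and the bound holds however small the two error probabilities are. Thus one construction is efficient under all the above criteria when $\log M=o(n)$.
2. In the worst case, no test achieves this with fewer than order $\log M+\sqrt n$ additional patients. The threshold $\log M=o(n)$ is therefore sharp.
3. Regression adjustment can lose a fixed fraction of the trial under this criterion, even when it is given the true regression functions.

The closest deficiency bounds we know concern likelihood ratio tests in finite-dimensional exponential families, one regime at a time (Kallenberg, 1981, 1982). Finite-sample validity has been combined with Gaussian efficiency for bounded means (Austern and Mackey, 2022), and nonasymptotic ATE intervals have been studied by Sandoval et al. (2026). To our knowledge, no earlier result compares a covariate-adjusted test with the most powerful test uniformly in both error probabilities.

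Section 2 gives the notation and reviews the tools. Section 3 presents the test and the results. Section 4 discusses the choice of the library, and Section 5 concludes. All proofs are in the Appendix.

## 2 Notations and Reviews

### 2.1 The Model Setup

We observe independent copies $W_1,\dots,W_n$ of $W=(Y,X,D)$. The outcome $Y$ lies in $[0,1]$, the covariate $X$ lies in an arbitrary measurable space, and $D\in\{0,1\}$ is the treatment. A *trial law* is a distribution $P$ of $W$ with $P(D=1\mid X)=\delta$, where $\delta\in(0,1)$ is known. Its ATE is
$$\theta(P)=\mathrm E_P[HY],\qquad H=\frac{D-\delta}{\delta(1-\delta)}.$$

Fix $\theta_0\in(-1,1)$. A *null law* is any trial law with $\theta=\theta_0$. A test, possibly randomized, has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every null law. We study its type II error at laws with $\theta>\theta_0$.

Throughout, $\bar\Phi=1-\Phi$ is the standard normal tail, and
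$$0<\alpha\le1/3,\qquad z=\bar\Phi^{-1}(\alpha),\qquad\tau=z^2/2.$$
We write $\|\cdot\|$ for the $L^2(P_X)$ norm.

### 2.2 Regression Adjustment

For a bounded function $g$ of $X$, or a number $g$, let
$$\psi_g(W)=H\{Y-g(X)\}-\theta_0.$$
Its mean is $\theta(P)-\theta_0$ for every $g$. Put $\eta^{(d)}(x)=\mathrm E_P[Y\mid X=x,D=d]$, $g^*=(1-\delta)\eta^{(1)}+\delta\eta^{(0)}$ and $\sigma^2=\mathrm E_P\psi_{g^*}^2$. Then
$$\mathrm E_P[H\psi_g\mid X]=\frac{g^*(X)-g(X)}{\delta(1-\delta)},\qquad \mathrm E_P\psi_g^2=\sigma^2+\frac{\|g-g^*\|^2}{\delta(1-\delta)}.\tag{1}$$
Efficient regression adjustment estimates $g^*$ and averages the resulting scores.

### 2.3 Empirical Likelihood Factors and Exponential Weights

In dual form, the EL ratio for the constraint $\mathrm E\psi_g=0$ is a product of *factors* $e=1+\lambda\psi_g$. Suppose that $\lambda$ and $g$ for each patient are chosen from the preceding patients, and that the factors are positive. The product then has mean one under every null law. This link between EL and betting is discussed by Waudby-Smith and Ramdas (2024).

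We choose $g$ by *exponential weights*. Given $M$ functions $g_F$, a loss $\ell(\gamma;W)$ and a rate $\eta>0$, set
$$g_i=\sum_F\pi_{iF}\,g_F,\qquad \pi_{iF}\propto\exp\Big\{-\eta\sum_{j<i}\ell(g_F(X_j);W_j)\Big\}.$$
If $\exp(-\eta\ell)$ is concave in $\gamma$, then for every data sequence and every $F$,
$$\sum_i\ell(g_i(X_i);W_i)\le\sum_i\ell(g_F(X_i);W_i)+\eta^{-1}\log M.\tag{2}$$
See Cesa-Bianchi and Lugosi (2006, Section 3.3).

## 3 Empirical Likelihood-Based Tests in RCTs

### 3.1 The Power of an Oracle

An *outcome model* is a conditional distribution $F(dy\mid x,d)$ on $[0,1]$. We use the following condition, with a known $c_0>0$.

- (**A1**) $F(\{0\}\mid x,d)\ge c_0$ and $F(\{1\}\mid x,d)\ge c_0$ for all $x$ and $d$.

A trial law satisfies (**A1**) if its conditional outcome distribution does. For a binary outcome, the condition keeps the response probabilities in $[c_0,1-c_0]$. It also accommodates ordinal outcomes and winsorized continuous outcomes. It is never imposed on null laws.

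The symbols $c,C$ denote positive constants that may change from line to line. They depend only on $(\delta,\theta_0,c_0)$, as do the constants in $\lesssim$, $\asymp$ and $O(\cdot)$.

For $a>0$, define
$$b(a)=\sup_{t\ge0}\ \sup_e\ \{-\log\mathrm E_P[e^{-t}]-ta\},\tag{3}$$
where $e$ ranges over positive factors. This is the dual form of Hoeffding's error exponent. Related dualities for general null hypotheses appear in Larsson, Ramdas and Ruf (2025).

**Proposition 1.** *Let $P$ satisfy (**A1**) and $\theta(P)>\theta_0$. For $n\ge C$, every level-$\alpha$ test with $n$ patients has type II error at $P$ of at least*
$$\bar\Phi\Big(\sqrt{2n\,b(a')}+Cn^{-1/2}\Big),\qquad a'=\frac{(z-Cn^{-1/2})^2}{2n}.$$

The optimal factor in (3) does not in general use $g^*$. Let
$$\Omega=\Big\{(\lambda,t):\ \lambda>0,\ t\ge0,\ (1+t)\lambda\le\bar s\{1-\lambda(1+\theta_0)\}\Big\},\qquad\bar s=\frac3{c_0(1+\theta_0)}.$$
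For $(\lambda,t)\in\Omega$, let $g_{F,\lambda,t}(x)$ be the root $\gamma$ of
$$\mathrm E_F\big[H(1+\lambda\psi_\gamma)^{-1-t}\mid X=x\big]=0\tag{4}$$
for which the factor is positive. Lemma 1 shows that this root exists and is unique, and that the optimal factor uses $g_{P,\lambda,t}$ for some $(\lambda,t)\in\Omega$.

### 3.2 The Proposed Test with Multiple Models

Let $\mathcal F$ be a fixed library of $M$ outcome models satisfying (**A1**). The test uses small constants $A,\eta$ and large constants $K_0,n_0$. They depend only on $(\delta,\theta_0,c_0)$ and are fixed in the proofs. The test rejects when either of two components rejects.

**The first component** is used only if $n\ge n_0$ and $z\le n^{1/4}$. Let $g_i^\circ$ be the exponentially weighted average of the models' regression functions $g_F^*$, with loss $\psi_\gamma^2$. Put
$$\chi(x)=\log x+x^{-1}-1,\qquad a_0=\frac{\tau}{n+2\sqrt n},\qquad K=2+c_0^{-1},\qquad q_1=1,$$
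and define recursively
$$\lambda_i=\sqrt{2a_0q_i},\qquad e_i^\circ=1+\lambda_i\psi_{g_i^\circ}(W_i),\qquad q_{i+1}=\min\Big\{K,\ q_i+\frac{1-\chi(e_i^\circ)/a_0}{\sqrt n}\Big\}.$$
Since $\chi(e_i^\circ)\lesssim a_0q_i$, all $q_i$ are positive when $n_0$ is large. Summing the recursion gives
$$\tau-\sum_{j\le i}\chi(e_j^\circ)\ge a_0(n-i+\sqrt n).\tag{5}$$
Let $v=\tau-\sum_{i\le n}\chi(e_i^\circ)$, draw an independent $G\sim N(0,1)$, and set
$$L^\circ=\sum_i\log e_i^\circ+\sqrt{2v}\,G-v.$$
The first component rejects if
$$L^\circ\ge\tau+y_0,\qquad y_0=K_0\,\tau\,n^{-1/2}\log^2n.$$

The recursion spends a fixed variance budget at a nearly constant speed, and $G$ spends what is left. This follows the idea of variance stabilization in Luedtke and van der Laan (2016) and Hadad et al. (2021). Measuring the budget by $\chi$ also accounts for skewness.

**The second component** ranges over $(\lambda,t)\in\Omega\cap n^{-3}\mathbb Z^2$. With $e=1+\lambda\psi_\gamma$, define the loss
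$$\ell=A\tilde\ell-t\log e,\qquad\tilde\ell=\frac1{(1+t)\lambda^2}\Big(\frac{e^{1+t}-1}{1+t}-\log e\Big).\tag{6}$$
Let $g_i$ be the exponentially weighted average of the functions $g_{F,\lambda,t}$ under this loss, and let $e_i=1+\lambda\psi_{g_i}(W_i)$. Put $E_{\lambda,t,0}=\prod_ie_i$.

When the first component is in use, we also include
$$E_{\lambda,t,s}=\exp(-s\sqrt{2v}\,G-s^2v)\prod_i\{e_i+s(e_i-e_i^\circ)\}$$
for each integer $s\ge1$ with $(1+s)(\lambda+z/\sqrt n)\le n^{-1/8}$. There are at most $Cn^C$ triples $(\lambda,t,s)$. The second component rejects if the average of the $E_{\lambda,t,s}$ is at least $n/\alpha$.

Adding a component of negligible size resembles the power enhancement of Fan, Liao and Yao (2015). Two features are needed for our bound. First, the loss (6) learns the oracle's function from the atypical samples on which type II errors occur. Second, the terms with $s\ge1$ magnify the difference between the components, which keeps the cost of combining them small.

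### 3.3 Validity and Power

**Theorem 2.** *The proposed test has level $\alpha$ for every $n$ and every library satisfying (**A1**).*

Let $\mathcal W$ be the Wasserstein-1 distance on $[0,1]$. Define the error of the library at $P$, and the resulting cost, by
$$\varepsilon^2=\min_{F\in\mathcal F}\sum_{d=0,1}\mathrm E_P\,\mathcal W\{F(\cdot\mid X,d),P(\cdot\mid X,d)\}^2,\qquad T=\log M+n\varepsilon^2+\sqrt n\log^2n.$$
For a binary outcome, $\varepsilon^2$ is the mean squared error of the best pair of regression functions. The test does not need to know $\varepsilon$.

**Theorem 3.** *Let $P$ and all models in $\mathcal F$ satisfy (**A1**), and let $\theta(P)>\theta_0$, $\alpha\le1/3$ and $n\ge2$. Suppose that some level-$\alpha$ test with at most $n-CT$ patients has type II error $\beta\le1/3$ at $P$. Then the proposed test with $n$ patients has type II error at most $\beta$ at $P$.*

The conclusion has no remainder term, so it stays informative when $\alpha$ or $\beta$ is exponentially small. The following corollary is immediate.

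**Corollary 4.** *Keep $(\delta,\theta_0,c_0)$ fixed, and let the library, the law and the level vary with $n$ subject to the conditions of Theorem 3. If $\log M=o(n)$ and $\varepsilon\to0$, there is a sequence $n'=n-o(n)$ such that the proposed test is at least as powerful as every level-$\alpha$ test that uses $n'$ patients and has power at least $2/3$.*

Fixed error probabilities give Pitman efficiency. Exponentially small $\alpha$, exponentially small $\beta$, or both, give efficiency in the senses of Bahadur, Hodges–Lehmann and Hoeffding. All intermediate regimes are included.

Inverting the tests over $\theta_0$ gives a confidence set with finite-sample coverage. Theorem 3 then bounds the probability that it contains a given value below the true ATE.

### 3.4 The Cost Is Unavoidable

In this subsection $\delta=1/2$, $\theta_0=0$ and $c_0=1/10$.

**Theorem 5.** *Let $n\ge C$ and $2\le M\le\exp(cn)$. There are a level $\alpha\le1/3$ and at most $M$ trial laws, with binary outcomes, positive ATEs and property (**A1**), for which the following holds. Every level-$\alpha$ test with $n$ patients is strictly less powerful, at one of these laws, than a level-$\alpha$ test that uses at most $n-c(\log M+\sqrt n)$ patients and has power at least $2/3$.*

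Taking these laws as the library gives $\varepsilon=0$. For correctly specified libraries, the uniform bound in Theorem 3 is thus optimal up to a factor $\log^2n$. It is optimal up to a constant when $\log M\ge\sqrt n\log^2n$.

**Proposition 6.** *Let $\alpha=0.05$. There is a trial law with a binary outcome, a positive ATE and property (**A1**), at which the following holds for large $n$. Every test that rejects only when $\sum_{i\le n}\psi_{g^*}(W_i)>0$ is strictly less powerful than some level-$\alpha$ test with at most $(1-c)n$ patients.*

Proposition 6 covers the one-sided Wald test that uses the true regression functions, with any standard error. Both type II errors in this comparison are exponentially small, which is why asymptotic variance does not detect the loss.

## 4 Practical Implementations

The library may contain machine learning models fitted to external data. It may also be a net of a high-dimensional model class.

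For example, let $Y$ be binary and $X\in[-1,1]^p$. Suppose each arm follows a logistic model whose coefficient vector has $\ell_1$ norm at most a fixed $B$. Take as candidates all averages of $k$ vectors from $\{0,\pm B\mathbf e_1,\dots,\pm B\mathbf e_p\}$. Sampling such vectors with the true coefficient vector as their mean (Maurey's argument) gives $\varepsilon^2\le B^2/k$, while $\log M\le2k\log(2p+1)$.

Optimizing $k$ shows that the cost is of order at most
$$\sqrt{n\log(2p+1)}+\sqrt n\log^2n,$$
with a constant depending also on $B$. This is $o(n)$ whenever $\log p=o(n)$. No sparsity or eigenvalue condition is needed.

The test uses $M\cdot n^{O(1)}$ model evaluations and scalar root searches, so large nets are expensive. We have not optimized the constants or the grid, and we report no simulations. The results describe what is statistically possible and do not establish good performance in small trials.

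## 5 Conclusions and Further Discussions

Under (**A1**), and with a correct model among $M$ candidates, matching every oracle test with error probabilities up to $1/3$ costs order $\log M+\sqrt n$ patients in the worst case, up to a factor $\log^2n$ in the second term. This is a finite-sample form of multiple robustness, stated in terms of power.

Three questions remain open: (i) whether the logarithmic factor can be removed; (ii) whether (**A1**) can be replaced by a condition that allows outcomes without atoms; (iii) whether the bound holds when the level is controlled over all $\theta\le\theta_0$. We have proved the level only at $\theta=\theta_0$.

## Appendix: Lemmas and Proofs

The letter $e$ always denotes a factor, and $u=(1+t)\lambda$. We write $\mathrm E_i$ for expectation given $W_1,\dots,W_{i-1}$. In Lemmas 3–6, $n$ exceeds a large constant.

### Lemmas

**Lemma 1.** *(a) If $F$ satisfies (**A1**) and $(\lambda,t)\in\Omega$, then $u\lesssim1$ and (4) has a unique root with a positive factor. The root lies in $[0,1]$, and the factor is at least a constant $c_1>0$ for all $(y,d)$.*

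*(b) Let $P$ satisfy (**A1**), $\theta(P)>\theta_0$ and $a>0$. Then (3) is attained at some $(\lambda,t)\in\Omega$ and $e_\dagger=1+\lambda\psi_{g^\dagger}$, where $g^\dagger=g_{P,\lambda,t}$. The law $Q\propto e_\dagger^{-1-t}P$ is null, and $R=e_\dagger Q\propto e_\dagger^{-t}P$ satisfies*
$$\mathrm{KL}(R\|P)=b(a),\qquad\mathrm{KL}(R\|Q)=\mathrm E_R\log e_\dagger\le a,$$
*with equality if $b(a)>0$.*

*(c) With $V=\mathrm{Var}_R(\log e_\dagger)$, we have $V\asymp\lambda^2$, $\sup|g^\dagger-g^*|\lesssim u$, and*
$$2\,\mathrm{KL}(R\|Q)=V\exp\{O(\lambda)\},\qquad2\,\mathrm{KL}(R\|P)=t^2V\exp\{O(t\lambda)\}.$$

*Proof.* (a) Write $e(d,y)$ for the value of $1+\lambda\psi_\gamma$. It increases in $y$ when $d=1$ and decreases in $y$ when $d=0$. Moreover,
$$\delta e(1,0)+(1-\delta)e(0,1)=1-\lambda(1+\theta_0)=:\omega.$$
On $\Omega$ we have $\omega\ge c_0/(c_0+3)$ and $u\le\bar s$. Equation (4) reads
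$$\int e(1,y)^{-1-t}F(dy\mid x,1)-\int e(0,y)^{-1-t}F(dy\mid x,0)=0.\tag{7}$$
By (**A1**), the left side increases strictly from $-\infty$ to $\infty$ over the interval of $\gamma$ on which the factor is positive. It is negative for $\gamma\le0$ and positive for $\gamma\ge1$.

The two integrals lie between $c_0$ and $1$ times $e(1,0)^{-1-t}$ and $e(0,1)^{-1-t}$, respectively. At the root, therefore, $e(1,0)/e(0,1)\in[c_0,1/c_0]$. Both values are then at least $c_0\omega$.

(b) Fix $t$, and use $g_{P,\lambda,t}$ to define $e$ and $Q_\lambda\propto e^{-1-t}P$. By (4), $Q_\lambda$ is a trial law. Its ATE is continuous in $\lambda$ and tends to $\theta(P)$ as $\lambda\to0$.

At the largest $\lambda$ allowed by $\Omega$, Bernoulli's inequality gives
$$\{e(1,y)/e(1,0)\}^{-1-t}\le(1+\lambda y/\omega)^{-1-t}\le(1+\bar sy)^{-1}.$$
Hence $\mathrm E_{Q_\lambda}[Y\mid X,D=1]\le1/(c_0\bar s)$. The same bound holds for $\mathrm E_{Q_\lambda}[1-Y\mid X,D=0]$. So $\theta(Q_\lambda)<\theta_0$ there, and $Q_\lambda$ is null for some intermediate $\lambda$. For the corresponding $e$ and any factor $e'$,
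$$\mathrm E_P[e^{-1-t}(e'-e)]=0.\tag{8}$$
By convexity, $e$ minimizes $\mathrm E_Pe'^{-t}$ over positive factors.

Let $\Lambda(t)=-\log\mathrm E_Pe^{-t}$. It is bounded because $t|\log e|\lesssim u$. It is continuous because it is a supremum of uniformly Lipschitz functions of $t$. So $\Lambda(t)-ta$ has a maximizer.

Hold $e_\dagger$ fixed and differentiate at that maximizer. This gives $\mathrm E_R\log e_\dagger\le a$, with equality if $t>0$. The formulas for the divergences follow.

(c) For $0\le r\le1+t$, the law proportional to $e_\dagger^{-r}P$ has a density between $c$ and $C$ with respect to $P$. By (**A1**), the variance of $\log e_\dagger$ under this law is of order $\lambda^2$. The logarithm of this variance has derivative $O(\lambda)$ in $r$. Taylor's formula for the cumulant generating function gives the two divergence estimates.

Finally, insert $e_\dagger^{-1-t}=1-u\psi_{g^\dagger}+O(u^2)$ into (4) and use (1). ∎

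**Lemma 2.** *Let $S$ be within Kolmogorov distance $\kappa$ of $N(0,1)$. For $\rho,r>0$ and $y\ge0$,*
$$\exp(-r^2/2)\,\mathrm E[\exp(\rho S);S\le y]\le\bar\Phi(r)\exp\{C(1+\rho)(y+\kappa)+|\log(\rho/r)|\}.$$

*Proof.* The function $m(x)=\exp(x^2/2)\bar\Phi(x)$ satisfies $m(x)\asymp1/(1+x)$ and $|xm'(x)|\le m(x)$ for $x\ge0$. By integration by parts, $\{S\le0\}$ contributes at most $m(\rho)+2\kappa$ to the expectation. The event $\{0<S\le y\}$ contributes at most $\exp(\rho y)(y+2\kappa)$. The claim follows from the two properties of $m$. ∎

The next lemma is related to Bolthausen (1982), but it fixes the realized variation and not the conditional variance.

**Lemma 3.** *Let $\xi_1,\dots,\xi_n$ be martingale differences with $|\xi_i|\lesssim n^{-1/2}$. Let $k_i\ge0$ be adapted, with $|k_i-\xi_i^2|\le\zeta/n$ for some $\zeta\le1$. Assume*
$$v_i:=1-\sum_{j\le i}k_j\ge\underline v_i:=\frac{n-i+\sqrt n}{2n}.$$
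*If $G'$ is an independent standard normal variable, then $\sum_i\xi_i+\sqrt{v_n}\,G'$ is within Kolmogorov distance $C(n^{-1/2}\log^2n+\zeta\sqrt{\log n})$ of $N(0,1)$.*

*Proof.* For a large constant $C'$, let
$$h_i=C'\Big(\frac{\log n}{n^{3/2}\underline v_i}+\frac{\zeta\sqrt{\log n}}{n\sqrt{\underline v_i}}\Big).$$
Then $h_i\le n^{-1/2}$, and $\sum_ih_i$ has the claimed order. Fix $y$ and put
$$x_i=\Big(\sum_{j\le i}\xi_j-y+\sum_{j>i}h_j\Big)\Big/\sqrt{v_i}.$$
Abbreviate $x=x_{i-1}$ and $\nu=v_{i-1}$. Note that $(n\nu)^{-1/2}\lesssim n^{-1/4}$.

If $|x|\le3\sqrt{\log n}$, Taylor expansion gives
$$\Phi(x_i)-\Phi(x)=\Phi'(x)\Big[\frac{\xi_i}{\sqrt\nu}-\{1+o(1)\}\frac{h_i}{\sqrt\nu}+\frac{x(k_i-\xi_i^2)}{2\nu}+O\Big(\frac{\log n}{(n\nu)^{3/2}}\Big)\Big].$$
The term in $h_i$ dominates the last two terms.

If $|x|>3\sqrt{\log n}$, both $|\Phi(x_i)-\Phi(x)|$ and $\Phi'(x)|\xi_i|/\sqrt\nu$ are at most $n^{-3}$.

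In either case $\mathrm E_i\Phi(x_i)\le\Phi(x_{i-1})+n^{-2}$. Summing yields
$$\Pr\Big(\sum_i\xi_i+\sqrt{v_n}\,G'\ge y\Big)\le\bar\Phi\Big(y-\sum_ih_i\Big)+n^{-1}.$$
Apply the same argument to $-\xi_i$. ∎

**Lemma 4.** *Suppose $|\ell'|\le C$ and $c\le\ell''\le C$ on an interval $J\subset[0,1]$, where derivatives are in $\gamma$. Let all $g_F$ and a function $\bar g$ take values in $J$. Let the data be i.i.d. from a law whose density with respect to $P$ is of order one, and under which $\mathrm E[\ell'(\bar g(X);W)\mid X]=0$. Put*
$$U_i=\ell(g_i(X_i);W_i)-\ell(\bar g(X_i);W_i),\qquad B=\sum_i\|g_i-\bar g\|^2.$$
*There is a constant $\eta_0\in(0,1]$ with the following properties.*

*(a) For predictable $J$-valued $g_i$ and $0<\eta'\le\eta_0$, we have $\mathrm E\exp(-\eta'\sum_iU_i+c\eta'B)\le1$.*

*(b) If $g_i$ is given by exponential weights with a constant rate $\eta\le\eta_0$, and $n\|g_F-\bar g\|^2\lesssim T$ for some $F$, then $\mathrm E\exp(2\sum_iU_i)$ and $\mathrm E\exp(cB)$ are at most $\exp(CT)$.*

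*Proof.* We have $|U_i|\lesssim1$, $\mathrm E_iU_i\asymp\|g_i-\bar g\|^2$ and $\mathrm E_iU_i^2\lesssim\|g_i-\bar g\|^2$. Expanding $\mathrm E_i\exp(-\eta'U_i)$ to second order proves (a).

For small $\eta$ we have $\ell''\ge\eta\ell'^2$, so (2) applies. It bounds $\sum_iU_i$ by $C\log M$ plus the corresponding sum for the fixed function $g_F$. Each term $U$ of the latter sum satisfies $\mathrm E\exp(2U)\le\exp(C\|g_F-\bar g\|^2)$. This gives the first bound in (b). The second follows from the first and (a) by the Cauchy–Schwarz inequality. ∎

In the next two lemmas, $P$ is as in Theorem 3. We take $a=\tau/n$, assume $b(a)>0$, and use the objects of Lemma 1. Put
$$w=\sqrt{2nb(a)},\qquad Z=z+w,\qquad L^\dagger=\sum_i\log e_\dagger(W_i).$$
Lemma 1 gives
$$\lambda\asymp\frac z{\sqrt n},\qquad u\asymp\frac Z{\sqrt n}\lesssim1,\qquad tz=w\exp\{O(u)\},\qquad\frac{dP^n}{dR^n}=\exp\{t(L^\dagger-\tau)-w^2/2\}.\tag{9}$$

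**Lemma 5.** *Suppose the first component is in use. Let $\rho_i=\lambda_i/\lambda-1$ and $\Delta_i=\rho_i^2+\|g_i^\circ-g^*\|^2+u^2$. Outside an event of $P$-probability at most $C\exp(-T-Z^2)$,*
$$\sum_i\Delta_i\lesssim T+Z^2,\qquad v\lesssim\lambda^2(T+Z^2).$$

*Proof.* Lemma 4, applied under $P$ with $\bar g=g^*$, gives the required bound on $\sum_i\|g_i^\circ-g^*\|^2$.

By (**A1**), $\sigma^{-2}\le K-2$. Put $x_i=q_i-\sigma^{-2}$ and $r_i=1-\chi(e_i^\circ)/a_0$. Both are bounded. Truncation at $K$ can only decrease $|x_{i+1}|$, so
$$x_{i+1}^2\le x_i^2+2x_ir_i/\sqrt n+C/n.$$
Summing gives $\sum_ix_ir_i\ge-C\sqrt n$.

By (1), $\mathrm E_ir_i=-\sigma^2x_i+O(\|g_i^\circ-g^*\|^2+\lambda)$. For a small constant $c'$, it follows that
$$\mathrm E_i\exp(c'x_ir_i)\le\exp\{-cx_i^2+C\|g_i^\circ-g^*\|^2+C\lambda^2\}.$$
Markov's inequality for the resulting supermartingale gives $\sum_ix_i^2\lesssim T+Z^2$ with the stated probability.

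Since $\mathrm E_Re_\dagger^{-1}=1$, we have
$$a=\mathrm E_R\chi(e_\dagger)=\tfrac12\lambda^2\sigma^2\{1+O(u)\}.$$
Also $a_0/a=1+O(u)$. Hence $|\rho_i|\le|(1+\rho_i)^2-1|\lesssim|x_i|+u$, which proves the first claim.

Truncation removes at most $n^{-1/2}$ from the recursion in one step, and it occurs only if $x_i\ge1$. Summing the recursion therefore gives $v\le a_0(C\sqrt n+\sum_ix_i^2)$. ∎

**Lemma 6.** *Round $(\lambda,t)$ down to the grid. Let $g_i$ and $e_i$ be the corresponding quantities in the second component, and let $L=\sum_i\log e_i$. There is a constant $c_2>0$ such that:*

*(a) $\mathrm E_R\exp(c\sum_i\|g_i-g^\dagger\|^2)\le\exp(CT)$;*

*(b) $\mathrm E_R\exp\{t(L^\dagger-L)\}\le\exp(CT)$;*

*(c) $\mathrm E_R\exp\{t'(L^\dagger-L)\}\le C\exp\{Ct'(1+t')\lambda^2T\}$ whenever $0\le t'\lambda\le c_2$.*

*Proof.* Work on the interval of $\gamma\in[0,1]$ where the factor is at least $c_1/2$. Since $\lambda\gtrsim n^{-1/2}$ and $t\lesssim\sqrt n$, rounding changes the loss uniformly by $O(n^{-1})$. It changes each log-factor by $O(n^{-3})$ at a given $\gamma$. Thus (2) holds for the unrounded loss with an extra $O(1)$, and replacing the rounded $\lambda$ by $\lambda$ in $e_i$ changes (b) and (c) only by a constant factor.

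The left side of (7) has derivative of order $u$ in $\gamma$. Its integrands are $Cu$-Lipschitz in $y$. Therefore the rounded version of $g_{F,\lambda,t}(x)$ differs from $g^\dagger(x)$ by at most
$$C\sum_d\mathcal W\{F(\cdot\mid x,d),P(\cdot\mid x,d)\}+C/n.$$
This verifies the approximation condition in Lemma 4.

Next,
$$\tilde\ell'=-\frac{H(e^t-e^{-1})}u=O(1),\qquad\tilde\ell''=\frac{H^2(te^{t-1}+e^{-2})}{1+t}\asymp1.$$
The term $-t\log e$ is convex, with bounded first and second derivatives. Because $P$ and $Q$ are both trial laws,
$$\mathrm E_R[He_\dagger^t\mid X]=0,\qquad\mathrm E_R[He_\dagger^{-1}\mid X]=0.$$
So both $\tilde\ell$ and $\ell$ satisfy the conditions of Lemma 4 under $R$, with $\bar g=g^\dagger$. This proves (a).

Let $\tilde U_i$ be the loss differences for $\tilde\ell$. Then $t(L^\dagger-L)=\sum_iU_i-A\sum_i\tilde U_i$. Choose $A$ so that Lemma 4(a) applies to $\tilde\ell$ with $\eta'=2A$. Then choose $\eta$ so that Lemma 4(b) applies to $\ell$ and to $\psi_\gamma^2$. The Cauchy–Schwarz inequality gives (b).

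For (c), the variable $e_i/e_\dagger-1=\lambda H(g^\dagger-g_i)/e_\dagger$ has conditional mean zero under $R$. Hence, under $R$,
$$\mathrm E_i(e_\dagger/e_i)^{2t'}\le\exp\{Ct'(1+t')\lambda^2\|g_i-g^\dagger\|^2\}.$$
The coefficient $t'(1+t')\lambda^2$ is $O(c_2)$. For small $c_2$, (c) follows from (a) by the Cauchy–Schwarz and Jensen inequalities. ∎

### Proofs

**Proof of Proposition 1**

Apply Lemma 1 at $a'$, and let
$$\mathcal R=\Big\{\sum_i\log e_\dagger(W_i)>n\,\mathrm E_R\log e_\dagger\Big\}.$$
After a change of measure to $R$, each of $Q^n(\mathcal R)$ and $P^n(\mathcal R^c)$ is at least
$$\exp(-r^2/2)\,\mathrm E_R[\exp(\rho S);S<0].$$
Here $S$ is the standardized sum or its negative. The value of $r^2$ is $2n\,\mathrm{KL}(R\|Q)$ in the first case and $2nb(a')$ in the second. By Lemma 1(c), $r\lesssim\sqrt n$ and $\rho=r\exp\{O(r/\sqrt n)\}$.

By the Berry–Esseen theorem, the expectation is at least $m(\rho)-C/\sqrt n$, with $m$ as in Lemma 2. It is also at least $c/\sqrt n$, as we see by restricting to $-C'/\sqrt n\le S<0$ for a large $C'$. Use the first bound when $r/\sqrt n$ is small and the second otherwise. Each probability is then at least
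$$\bar\Phi(r)\exp\{-C(1+r)/\sqrt n\}\ge\bar\Phi(r+C/\sqrt n).$$

These constants do not depend on $a'$. The definition of $a'$ thus gives $Q^n(\mathcal R)\ge\alpha$. Since $\mathcal R$ is a likelihood ratio region for $Q^n$ against $P^n$, the Neyman–Pearson lemma bounds the type II error from below by $P^n(\mathcal R^c)$. ∎

**Proof of Theorem 2**

Fix any null law. Each $E_{\lambda,t,s}$ is positive, by Lemma 1(a) and the restriction on $s$. Each has mean one. The second component therefore rejects with probability at most $\alpha/n$.

For the first component, change measure by the mean-one variable $\exp(L^\circ)$. Under the new measure, $\xi_i=(1-1/e_i^\circ)/z$ are martingale differences. The variable $G'=G-\sqrt{2v}$ is standard normal and independent of the data. The definitions of $\chi$ and $v$ give the identity
$$L^\circ-\tau=\sum_i(1-1/e_i^\circ)+\sqrt{2v}\,G-2v.\tag{10}$$
Hence $S=(L^\circ-\tau)/z=\sum_i\xi_i+\sqrt{v/\tau}\,G'$.

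By (5), Lemma 3 applies with $k_i=\chi(e_i^\circ)/\tau$ and $\zeta=Cz/\sqrt n$. The null rejection probability equals $\exp(-\tau)\,\mathrm E[\exp(-zS);S\ge y_0/z]$, computed under the new measure. Integration by parts bounds it by
$$\exp(-\tau-y_0)\Big\{m(z)+\frac{Cz\log^2n}{\sqrt n}\Big\}\le\alpha\exp\Big(-y_0+\frac{C\tau\log^2n}{\sqrt n}\Big).$$
This is at most $\alpha(1-1/n)$ when $K_0$ is large. ∎

**Proof of Theorem 3**

*Step 1: the competitor's error.* Let $C_*$ be a large constant, and take the constant in the theorem to be $4C_*$. Unless the claim is vacuous, $n$ is large. Since a test may ignore observations, we can assume that the competitor uses
$$n'=n-\lceil C_*T\rceil\ge n/2$$
patients. Put $f=1-n'/n$ and $a=\tau/n$.

Apply Proposition 1 at sample size $n'$. Since $\beta\le1/3$, we have $b(a')>0$. Since $z>0.4$, we also have $\sqrt{2na'}\ge z(1+f/4)$.

The function $b$ is convex, and its slope is minus the maximizing $t$. By Lemma 1(c), $t\asymp\sqrt{b/a}$ wherever $b>0$. Thus $\sqrt b$ decreases at rate at least $c$ as a function of $\sqrt a$. With $w$ and $Z$ as in (9), this gives
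$$\sqrt{2n'b(a')}\le\sqrt{1-f}\,(w-cfz)\le w-c'fZ.$$
Absorbing the term $C/\sqrt{n'}$ in Proposition 1, we obtain $\beta\ge\bar\Phi(w-cfZ)$. In particular, $w\ge w-cfZ>0.4$. The normal hazard function at $x$ is at least $x$, so
$$\beta\ge\bar\Phi(w)\exp(c\,C_*\,wZT/n).\tag{11}$$

Write $h=ZT/n$. It remains to prove, with a constant independent of $C_*$, that
$$P(\text{the proposed test accepts})\le\bar\Phi(w)\exp(Cwh).\tag{12}$$
Note that $h\gtrsim u\log^2n$. Events of probability $O(\bar\Phi(w)/n)$ can be absorbed in (12). These include the exceptional event of Lemma 5.

*Step 2: the case $Z\le n^{1/4}$.* Only the first component is needed. Let $\mathcal G$ be the event of Lemma 5, on which $\sum_i\Delta_i\lesssim T$ and $v\lesssim\lambda^2T$. The $\rho_i$ are bounded everywhere.

Put $\kappa_i=\mathrm E_i(e_i^\circ)^{-t}$ under $P$. Define a probability measure $\tilde P$ by
$$\frac{d\tilde P}{dP}=\frac{\exp\{-tL^\circ-t(1+t)v\}}{\prod_i\kappa_i}.$$
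By (8) and Taylor's formula,
$$\kappa_i=\mathrm E_Pe_\dagger^{-t}\cdot\{1+O(t(1+t)\lambda^2\Delta_i)\}.$$
Since $t(1+t)\lambda^2\asymp wZ/n$, on $\mathcal G$ we have
$$\frac{dP}{d\tilde P}\le\exp\{t(L^\circ-\tau)-w^2/2+Cwh\}.\tag{13}$$

We next show that the drift under $\tilde P$ is small. We claim that
$$\mu_i:=\tilde{\mathrm E}_i(1-1/e_i^\circ)=-\lambda u\sigma^2\rho_i+O(\lambda u\Delta_i),\qquad\tilde{\mathrm E}_i\chi(e_i^\circ)=a\{1+2\rho_i+O(\Delta_i)\}.\tag{14}$$

For the first formula, write
$$\mathrm E_P[\psi_g(1+\lambda'\psi_g)^{-1-t}]=\theta(P)-\theta_0-(1+t)\lambda'\,\mathrm E_P\psi_g^2+\mathrm{Rem}(\lambda',g).$$
The left side vanishes at $(\lambda,g^\dagger)$. Between this point and $(\lambda_i,g_i^\circ)$, the remainder changes by
$$O\{u^2(|\rho_i|+\|g_i^\circ-g^\dagger\|)\}=O(u\Delta_i).$$
Now use (1) and multiply by $\lambda_i/\kappa_i=\lambda\{1+O(|\rho_i|+u)\}$.

For the second formula, write $\chi(1+x)(1+x)^{-t}=\frac12x^2\{1+j(x)\}$. For $|x|\lesssim\lambda$ we have $|j|\lesssim u$ and $|j'|\lesssim1+t$. Thus $\mathrm E_P[\psi_g^2\{1+j(\lambda'\psi_g)\}]$ changes by $O(\Delta_i)$ between the same two points. Since $\mathrm E_R\chi(e_\dagger)=a$, (14) follows.

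By Azuma's inequality, outside an event of $\tilde P$-probability $n^{-2}$,
$$\Big|\sum_i\{\chi(e_i^\circ)-\tilde{\mathrm E}_i\chi(e_i^\circ)\}\Big|\lesssim a\sqrt{n\log n}.$$
We also know that $\sum_i\chi(e_i^\circ)=na-v$. On $\mathcal G$, outside this event, the second formula in (14) gives $|\sum_i\rho_i|\lesssim T$. The first then gives $|\sum_i\mu_i|\lesssim\lambda uT\lesssim zh$.

Under $\tilde P$, the variable $G'=G+t\sqrt{2v}$ is standard normal and independent of the data. Apply Lemma 3 with
$$\xi_i=(1-1/e_i^\circ-\mu_i)/z,\qquad k_i=\chi(e_i^\circ)/\tau,\qquad\zeta=Cu.$$
The resulting variable $S$ is within Kolmogorov distance $Ch$ of $N(0,1)$. On the same event, (10) gives
$$L^\circ-\tau=zS+\sum_i\mu_i-2(1+t)v=z\{S+O(h)\}.$$
Acceptance implies $L^\circ-\tau<y_0\lesssim zh$. By (13),
$$P(\text{accept},\mathcal G)\le\exp(-w^2/2+Cwh)\big\{\tilde{\mathrm E}[\exp(tzS);S\le Ch]+n^{-2}\big\}.$$
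Lemma 2 and (9) now give (12).

*Step 3: a consequence of acceptance when $Z>n^{1/4}$.* Let $L$ be as in Lemma 6. We show that, outside a negligible event, acceptance implies
$$L\le\tau+y_1,\qquad y_1=Czh.\tag{15}$$
Since $z\lesssim\sqrt n$ and there are polynomially many triples, acceptance implies $\log E_{\lambda,t,s}\le\tau+C\log n$ for every triple. If $z>n^{1/4}$, then $zh\ge\log^2n$, and the choice $s=0$ proves (15).

Suppose $z\le n^{1/4}$, and put $\mathcal D=\sum_i(e_i-e_i^\circ)^2+v$. The density of $P$ with respect to $R$ is $1+O(u)$. By the Cauchy–Schwarz inequality, $P^n(\cdot)\le\exp(CZ^2)R^n(\cdot)^{1/2}$. So Lemma 6(a) gives $\sum_i\|g_i-g^\dagger\|^2\lesssim T+Z^2$ outside an event of $P$-probability $\exp(-T-Z^2)$.

The variables $(e_i-e_i^\circ)^2/\lambda^2$ are bounded, with conditional means $O(\Delta_i+\|g_i-g^\dagger\|^2)$. Lemma 5 and the exponential Markov inequality yield
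$$\mathcal D\lesssim z^2\vartheta^2,\qquad\vartheta^2=(T+Z^2)/n,$$
outside an event of probability $C\exp(-T-Z^2)$.

For an allowed $s\ge1$, put $x=(e_i-e_i^\circ)/e_i$. Use $\log(1+sx)\ge sx-s^2x^2$ and $\log(e_i/e_i^\circ)\le x+x^2$ to obtain
$$\log E_{\lambda,t,s}\ge(1+s)L-sL^\circ-Cs(1+s)\mathcal D.$$
This also holds for $s=0$. If both components accept, then
$$L\le\tau+y_0+\frac{C\log n}{1+s}+Csz^2\vartheta^2.$$

Choose $s=\lfloor\sqrt{\log n}/(z\vartheta)\rfloor$. This is an allowed value, because $sz/\sqrt n\le\sqrt{\log n/T}\le n^{-1/4}$. We obtain $L\le\tau+y_0+Cz\vartheta\sqrt{\log n}$. Since $Z>n^{1/4}$ and $T\ge\sqrt n\log^2n$, we have $\vartheta\sqrt{\log n}\lesssim h$. This proves (15).

*Step 4: the probability of (15).* Note that $ty_1\lesssim wh$.

If $t\lambda\ge c_2/2$, then $w\asymp Z\asymp\sqrt n$ and $wh\asymp T$. By (9) and Lemma 6(b),
$$P(L\le\tau+y_1)\le\exp(-w^2/2+ty_1)\,\mathrm E_R\exp\{t(L^\dagger-L)\}\le\bar\Phi(w)\exp(Cwh).$$

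Otherwise, choose $t_1\asymp Z/z$ with $t_1\lambda\le c_2/2$. This is possible by (9). For $y_2>0$, split according to whether $L^\dagger-L>y_2$:
$$P(L\le\tau+y_1)\le P(L^\dagger\le\tau+y_1+y_2)+\exp(-w^2/2+ty_1-t_1y_2)\,\mathrm E_R\exp\{(t+t_1)(L^\dagger-L)\}.$$
By Lemma 6(c), the last expectation is at most $C\exp(CZh)$. Take $y_2=C'zh$ with $C'$ large. Since $Zh\ge\log^2n$, the second term is at most $\bar\Phi(w)\exp(Cwh)/n$.

For the first term, change measure by (9). Under $R$, the variable $(L^\dagger-\tau)/\sqrt{nV}$ is within Kolmogorov distance $C/\sqrt n$ of $N(0,1)$. Also $\sqrt{nV}\asymp z$ and $t\sqrt{nV}=w\exp\{O(u)\}$. Lemma 2 bounds the first term by $\bar\Phi(w)\exp(Cwh)$.

This proves (12) in all cases. Comparing it with (11) for large $C_*$ completes the proof. ∎

**Proof of Theorem 5**

It suffices to prove a bound $c\sqrt n$ with two laws, and a bound $ck$ with $2^k$ laws when $C\sqrt n\le k\le cn$. Here $H=\pm2$.

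*Two laws.* Let $\alpha=0.05$ and let $X$ be constant. Under $Q$, let $Y$ be Bernoulli$(1/3)$ and independent of $D$. Denote the cumulant generating function of $Y$ by $\Gamma$. For small $s>0$, put
$$g_s=\frac{\Gamma(2s)-\Gamma(-2s)}{4s},\qquad\frac{dP_s}{dQ}=\exp(s\psi_{g_s}-I_s),$$
where $I_s>0$ normalizes the density. The choice of $g_s$ makes $P_s$ a trial law. It satisfies (**A1**) and has a positive ATE.

We have $g_s=\frac13+\frac23\Gamma'''(0)s^2+O(s^4)$ with $\Gamma'''(0)\ne0$. Fix two small values of $s$ with different $g_s$. Put $\sigma_s^2=\mathrm E_Q\psi_{g_s}^2$ and $S_s=\sum_i\psi_{g_s}(W_i)/(\sigma_s\sqrt n)$.

Under $Q$, the two statistics have a nondegenerate bivariate normal limit. For some $\epsilon>0$ and large $n$, their maximum therefore exceeds $z+\epsilon$ with probability at least $\alpha+2\epsilon$. So any level-$\alpha$ test satisfies $Q(\text{accept},S_s>z+\epsilon)\ge\epsilon$ for one of the two values of $s$. Its type II error at $P_s$ is at least
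$$\epsilon\exp\{-nI_s+s\sigma_s(z+\epsilon)\sqrt n\}.\tag{16}$$

The competitor computes $S_s$ from $n'$ patients. For a large $C'$ and a small $\epsilon'$, it rejects if either of the following holds:

- $S_s\ge C'$;
- $S_s\ge z+\epsilon/2$, and the sample mean of $\psi_{g_s}^2$ is at most $(1+\epsilon')\sigma_s^2$.

This test has level $\alpha$ for large $n'$. For null laws with score variance at most $(1+2\epsilon')\sigma_s^2$, this follows from the Berry–Esseen theorem, or from Chebyshev's inequality when the variance is small. For the remaining null laws, the first event has probability at most $\alpha/2$, and the probability of the second tends to zero uniformly.

Under $Q$, the second-moment check fails with probability at most $\exp(-cn')$. By a change of measure, the competitor's type II error at $P_s$ is at most
$$2\exp\{-n'I_s+s\sigma_s(z+\epsilon/2)\sqrt{n'}\}.\tag{17}$$
For $n'=n-\lceil c\sqrt n\rceil$ with $c$ small, this is less than both (16) and $1/3$.

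*Many laws.* Let $X$ be uniform on $\{1,\dots,k\}$, and let $\gamma=\sqrt{k/n}$, which is small. For $\iota\in\{-1,1\}^k$, put $p_x=\frac12+\gamma\iota_x$. Under the null law $Q_\iota$, let $Y$ be Bernoulli$(p_X)$ in both arms. Define
$$P_\iota=e_\iota Q_\iota,\qquad e_\iota=1+H(Y-p_X)/4.$$
This is a trial law satisfying (**A1**), with ATE $\frac14-\gamma^2$. By the symmetry $(Y,D)\mapsto(1-Y,1-D)$, the value $I=\mathrm E_{P_\iota}\log e_\iota\asymp1$ does not depend on $\iota$.

For a small $c_3$, set $n'=n-\lceil c_3k\rceil$ and $\log(1/\alpha)=n'I-C\sqrt n$. The test that rejects when $\prod_{i\le n'}e_\iota(W_i)\ge1/\alpha$ has level $\alpha$ by Markov's inequality. Its power at $P_\iota$ is at least $2/3$ by Chebyshev's inequality.

Let $\bar P$ and $\bar Q$ be the uniform mixtures of $P_\iota^n$ and $Q_\iota^n$. Let $\pi_P$ and $\pi_Q$ be the corresponding posteriors of $\iota$. Then
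$$\frac{d\bar P}{d\bar Q}=\frac{dP_\iota^n}{dQ_\iota^n}\cdot\frac{\pi_Q(\iota)}{\pi_P(\iota)}.\tag{18}$$
Draw $\iota$ uniformly and the data from $P_\iota^n$. Given the stratum sizes, the strata are independent and both posteriors factorize.

Consider a stratum whose size lies in $[n/(2k),2n/k]$. Its posterior log-odds under $\pi_P$ is a sum of terms of size $O(\gamma)$ and mean $O(\gamma^2)$, independent given $\iota_x$. It therefore has a bounded second moment.

The difference between the two log-odds is the sum of $\log(e_+/e_-)$ over the stratum, where $e_\pm$ correspond to $\iota_x=\pm1$. These terms have size $O(\gamma)$ and variance of order $\gamma^2$. By the Berry–Esseen and Chebyshev inequalities, with probability at least $1/2$ the first log-odds is bounded by $C$ and the difference exceeds $c$ in absolute value. Hence
$$\mathrm E\sum_{j=\pm1}\sqrt{\pi_P(\iota_x=j)\,\pi_Q(\iota_x=j)}\le1-c.$$

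When $k/n$ is small, at least $k/2$ strata have such sizes with probability at least $0.95$. Given such sizes, $\mathrm E\sqrt{\pi_Q(\iota)/\pi_P(\iota)}\le\exp(-ck)$. By Markov's inequality, $\pi_Q(\iota)/\pi_P(\iota)\le\exp(-ck)$ with probability at least $0.9$.

Also $\log(dP_\iota^n/dQ_\iota^n)\le nI+C\sqrt n$ with probability at least $0.9$. For small $c_3$ and $k\ge C\sqrt n$, (18) gives $d\bar P/d\bar Q\le0.1/\alpha$ with $\bar P$-probability at least $0.8$.

A level-$\alpha$ test rejects with $\bar Q$-probability at most $\alpha$. Its average power is therefore at most $0.3$, so its power is below $2/3$ at some $P_\iota$. ∎

**Proof of Proposition 6**

Use the law $P_s$ from the preceding proof. Its regression adjustment is
$$g^*=\tfrac12\{\Gamma'(2s)+\Gamma'(-2s)\}=\tfrac13+2\Gamma'''(0)s^2+O(s^4),$$
which differs from $g_s$ for small $s$. By Cramér's theorem,
$$P_s^n\Big\{\sum_i\psi_{g^*}(W_i)\le0\Big\}=\exp\{-nI^*+o(n)\},\qquad I^*=\min_{R:\ \mathrm E_R\psi_{g^*}\le0}\mathrm{KL}(R\|P_s).$$
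The unique minimizer is an exponential tilt of $P_s$ by $\psi_{g^*}$. The law $Q$ is feasible and has $\mathrm{KL}(Q\|P_s)=I_s$, but it is not such a tilt. Thus $I^*<I_s$. Comparing with (17) at $n'=\lfloor(1-c)n\rfloor$ completes the proof. ∎
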